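# Ranking Independent Candidates with Slot Constraints: Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking with slot constraints, a reviewer reads candidates in a fixed order and matches the relevant ones to slots. The greedy ranker MatchRank attains a $1-1/e$ share of the optimal expected matching at every cutoff. For arbitrary relevance distributions, it is NP-hard to improve this constant. We show that the barrier disappears when candidates are mutually independent, even if the binary relevances of each candidate depend on one another arbitrarily. Our randomized algorithm computes one ranking that attains $1-1/e+\varepsilon$ at all cutoffs simultaneously, for a small absolute constant $\varepsilon>0$. For a single cutoff it attains $0.636$. It needs only samples, works in every matroid, and runs in time polynomial in the instance size and the inverse of the largest relevance probability. In contrast, independence barely helps with the expected number of reviews needed to fill all $s$ slots. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no polynomial-time ranker approximates this objective within $o(\log s/\log\log s)$, while $O(\log s)$ is achievable without any independence.

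## 1 Introduction

The Probability Ranking Principle (PRP) sorts candidates by their probability of relevance [2]. If candidates are independent and all slots are interchangeable, this order is optimal in two senses. It fills the most slots in expectation at every cutoff, and it minimizes the expected number of reviews until all slots are full.

Guo, Wang, Thymes and Joachims [1] observed that slots are often not interchangeable, as in admission to different majors or recruitment for a stratified trial. They score a shortlist by its expected maximum matching to the slots. This score is submodular, so their greedy algorithm MatchRank achieves a factor $1-1/e$, up to sampling error. Their model allows arbitrary dependence between candidates, and in that generality the factor is optimal: one slot already encodes maximum coverage [4].

That hardness comes entirely from dependence between candidates. Yet the relevance models in the experiments of [1] predict each candidate separately. This leaves the basic question open: *how well can one rank under slot constraints when candidates are independent?* We address it for both senses of optimality.

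For the number of filled slots, we prove that $1-1/e$ can be beaten at every cutoff by a single ranking (Theorem 1). This requires a new algorithm, since MatchRank is no better than $1-1/e$ even on independent candidates. The proof rests on a structural fact. If local search and its greedy completions all stall near $1-1/e$, then many candidates behave almost deterministically relative to a simulated outcome of the stalled solution. These candidates can be found by sampling, and they rarely compete for slots. The numerical gain is small, but it separates independent from dependent relevance in every matroid.

For the number of reviews, which is the evaluation metric of [1], we prove a nearly logarithmic hardness of approximation under a quasi-polynomial reduction (Theorem 2). Independence between candidates therefore improves the achievable ratio by at most a factor $O(\log\log s)$.

## 2 Related Work

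We compare our results with three lines of work.

**Stochastic submodular maximization.** Greedy achieves $1-1/e$ under a cardinality constraint [3], and Asadpour and Nazerzadeh [5] obtain this factor for independent random items. Better factors are known under bounded curvature [7], but our objective has curvature one as soon as two candidates are certain to fit only the same slot. Approximation schemes exist for the maximum or the top-$k$ sum of independent values [8, 9], where the underlying matroid is uniform. We know of no earlier factor above $1-1/e$ for the expected matching size, or matroid rank, of arbitrary independent items. Our first step uses the local search potential of Filmus and Ward [6]. Lemma 1 is their analysis with the slack retained.

**Incremental maximization** asks for one order that is good at all cutoffs. Bienkowski et al. [10] achieve competitive ratio $1.373$ for every monotone submodular function, without requiring efficient computation. We need polynomial time and have only shortlists that barely beat $1-1/e$. Lemma 5 shows that this suffices.

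**Minimizing the number of reviews** is a case of submodular ranking. The algorithm of Azar and Gamzu [11], run on polynomially many samples, gives an $O(\log s)$ approximation for any relevance distribution. Chawla et al. [12] and Ghuge, Moondra and Singh [13] prove logarithmic lower bounds for finding a matroid basis, using correlated items. Our reduction adapts the complementary-set idea of Lund and Yannakakis [14]. Its new part is the realization of that idea by independent candidates.

## 3 Problem Setting

There are $c$ candidates and $s$ slots. The *row* of a candidate is the random set of slots to which it is relevant. **Rows of different candidates are mutually independent**, and each row may have any distribution. We can sample rows. We are also given $p>0$ such that some candidate has a nonempty row with probability at least $p$.

For a list $Z$ of rows, let $r(Z)$ be the size of a maximum matching between these rows and the slots. This is a matroid rank function. We say that $Z$ *spans* a row $y$ if $r(Z+y)=r(Z)$.

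### 3.1 Ranking Objectives

For a set $X$ of candidates, $M(X)$ is the expected rank of their rows. We write $X_k$ for the top $k$ of a ranking, and $X_k^*$ for a set of size $k$ that maximizes $M$. The second objective is $\mathbb E[k_{\min}]$, where $k_{\min}$ is the length of the shortest prefix that fills all slots. If no prefix does, the reviewer reads everyone and $k_{\min}=c$. Throughout, $\alpha=1-1/e$.

**Example 1 (Independence does not help MatchRank).** Take $k$ slots. For each slot, one *specialist* is relevant to that slot alone with probability $1-1/k$, and otherwise to nothing. Each of $k$ further candidates is relevant to one uniformly random slot. Given exact values of $M$, greedy strictly prefers these further candidates in each of its first $k$ steps. It fills $k(1-(1-1/k)^k)$ slots in expectation, while the specialists fill $k-1$. The ratio tends to $\alpha$.

### 3.2 AnchorRank Algorithm

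In Example 1 the specialists are easy to recognize. In general, rows are large random sets, and their contribution depends on augmenting paths. We therefore define specialists relative to a simulated outcome.

Let $\hat M$ be the Monte-Carlo average of the rank over polynomially many sampled relevance matrices. It is monotone submodular. The *greedy completion* of a set extends it to size $k$ by greedy steps for $\hat M$.

**Finding a robust shortlist.** Let $X(t)$ retain each member of $X$ independently with probability $t$. Up to scaling, the potential of [6] is

$$\Phi(X)=\int_0^1 \frac{e^t}{t}\,\mathbb E\,M(X(t))\,dt .$$

**Finding specialists.** Let $Z$ be a list of sampled rows. Call $z\in Z$ an *anchor* if $r(Z-z)<r(Z)$, that is, if every maximum matching uses it. If $Z$ spans a row $y$, the *support* of $y$ is

$$\operatorname{supp}(y)=\{z\in Z:\ Z-z \text{ does not span } y\}.$$

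Supports consist of anchors. Let $p_{iz}$ be the probability that a fresh row of candidate $i$ is spanned by $Z$ and has support exactly $\{z\}$. A candidate with large $p_{iz}$ acts as a specialist for $z$.

> **Algorithm 1: shortlist of size $k$**
>
> 1. By single swaps, find an approximate local maximum $X$ of $\Phi$ with $|X|=k$. Record $X$.
> 2. Repeat polynomially many times:
>    - Draw $t\in[0,1]$ with density $2t$. Draw and record $Y=X(t)$.
>    - Sample rows $Z$ for the members of $Y$.
>    - For each anchor $z$, take the candidate with the largest estimate of $p_{iz}$, provided the estimate exceeds $3/4$. Record the set $B$ of these candidates.
> 3. Greedily complete every recorded set. Return the completion $S_k$ with the largest $\hat M$.

**Constructing the ranking.** The sets $S_k$ need not be nested. We start from the greedy ranking and repair it wherever an improvement cannot be certified.

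Put $f=\hat M$, $\gamma=0.003$ and $\Delta(T)=\max_i f(T+i)-f(T)$. Define

$$u_j=\min\Big\{\frac{f(S_j)}{\alpha+\gamma},\ \min_T\big(f(T)+j\Delta(T)\big)\Big\},$$

where $T$ ranges over the prefixes of all rankings built so far. Position $j$ is *safe* if $f(X_j)\ge(\alpha+\varepsilon_0)u_j$. The constant $\varepsilon_0>0$ is fixed in Lemma 5.

> **Algorithm 2: AnchorRank**
>
> 1. Compute $S_1,\dots,S_c$ and the greedy ranking for $f$.
> 2. While some position is unsafe, let $k$ be the first one, and:
>    - keep the first $\lceil\gamma k/2\rceil$ positions;
>    - fill the positions up to $k$ greedily from $S_k$;
>    - fill the later positions greedily from all remaining candidates.

### 3.3 Theoretical Analysis

Our main result is that independence breaks the $1-1/e$ barrier at all cutoffs at once.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ with the following property. For independent candidates, AnchorRank runs in time polynomial in $c$, $s$, $1/p$ and $\log(1/\delta)$. With probability at least $1-\delta$, for every $k$,*

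$$M(S_k)\ge 0.636\,M(X_k^*)\qquad\text{and}\qquad M(X_k)\ge\Big(1-\frac1e+\varepsilon\Big)M(X_k^*).$$

*The same holds when each candidate independently draws an element of any matroid of rank $s$ given by a rank oracle, with loops in place of empty rows.*

The proof appears in Section A.1. Its idea is as follows. If Algorithm 1 were stuck near $\alpha$, a typical anchor would almost always be the sole support of some row of the optimal shortlist. At the same time, the expected number of such rows would be about one. Independent events can behave this way only if one of them is almost certain. That event identifies a specialist.

The second objective behaves very differently.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. There is a constant $c_0>0$ such that no randomized polynomial-time algorithm finds a ranking whose $\mathbb E[k_{\min}]$ is within a factor $c_0\log s/\log\log s$ of the best ranking for all large $s$. This holds for independent candidates with explicitly listed row distributions.*

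The proof appears in Section A.2. It encodes label cover so that two candidates with consistent labels can never fail together, while short lists of inconsistent candidates occasionally do.

## 4 Extensions and Future Work

The constant $\varepsilon$ is much smaller than the gain for a single cutoff, and we have not optimized it. The best possible constants remain open, as does the extension to real-valued relevance. We make no empirical claims about AnchorRank.

Theorem 2 leaves a gap of order $\log\log s$ to the upper bound. Its instances also use dependence within a row, so it does not settle the case where all candidate-slot pairs are independent.

## 5 Conclusion

Under slot constraints, independence between candidates affects the two guarantees of the PRP differently. For the expected number of filled slots, it permits a ranking that beats $1-1/e$ at every cutoff, which is NP-hard for dependent candidates. For the expected number of reviews, it leaves the problem nearly as hard to approximate as before, under the assumption of Theorem 2.

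## A Supplementary Material

### A.1 Proof of Theorem 1

The proof uses only that $r$ is a matroid rank function. Fix $k$, and write $O=X_k^*$ and $v=M(O)$. Then $p\le v\le k$.

**Accuracy of the estimates.** Let $\xi>0$ be a sufficiently small absolute constant. Define

$$G_i(Y)=\int_0^1 e^t\,\Pr[\text{the rows of }Y(t)\text{ do not span a fresh row of }i]\,dt .$$

This is nonincreasing in $Y$. By independence, $\Phi(Y+i)-\Phi(Y)=G_i(Y)$ for $i\notin Y$. By Hoeffding's inequality and a union bound, polynomially many samples give the following with the required probability.

- $|\hat M(Y)-M(Y)|\le\xi p$ for all $2^c$ sets $Y$.
- Every estimate of a swap's effect on $\Phi$ is within $\xi p/(4k)$ of its true value.
- Every estimate of a $p_{iz}$ is within $\xi p/k$ of its true value.

We accept a swap when its estimated gain exceeds $\xi p/(2k)$. Since $0\le\Phi\le(e-1)k$, the search ends after $O(k^2/(\xi p))$ swaps. At its final set $X$, no swap gains more than $\xi v/k$.

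**The slack of local search.** Let $Z$ be the rows of $X(t)$. For $o\in O$, let $y_o$ be a fresh row of $o$, independent of $Z$ even if $o\in X$. Define the polynomials

$$\varphi(t)=\mathbb E\,r(Z),\qquad D(t)=\sum_{o\in O}\Pr[Z\text{ does not span }y_o],\qquad \omega(t)=\varphi(t)+D(t)-v .$$

The rank of the rows $y_o$ is at most $r(Z)$ plus the number of them that $Z$ does not span. Hence $\omega\ge0$.

**Lemma 1.** $\displaystyle\int_0^1e^t\omega(t)\,dt\le e\,(\varphi(1)-\alpha v)+\xi v$.

*Proof.* Pair $O$ with $X$ by a bijection that fixes $O\cap X$. For each pair $(o,i)$,

$$G_o(X)\le G_o(X-i)\le G_i(X-i)+\xi v/k .$$

The second inequality is trivial if $o=i$, and otherwise it is local optimality. Summing over the pairs gives $\int e^tD\le\int e^t\varphi'+\xi v$. Since $\varphi(0)=0$,

$$\int_0^1 e^t\omega\le\int_0^1 e^t(\varphi+\varphi')-(e-1)v+\xi v=e\varphi(1)-(e-1)v+\xi v.\qquad\square$$

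The next lemma is the step that turns independence into near-determinism.

**Lemma 2.** *If $q_1,\dots,q_n\in[0,h]$ and $h\le 1$, then*

$$2\Big(1-\prod_j(1-q_j)\Big)-\sum_jq_j\le\max(h,1/2).$$

*Proof.* Put $H=\max(h,1/2)$ and insert the $q_j$ one at a time. Let $u$ be the current value of $1-\prod(1-q_j)$. By the union bound, the current left side is at most $u$. Inserting $q$ changes the left side by $q(1-2u)$. If $u\le1/2$, the result is at most $u+H(1-2u)\le H$. If $u>1/2$, the left side does not increase. $\square$

Let $K$ be the set of anchors of $Z$, and let $V=Z\setminus K$. Anchors are the coloops of $Z$, so $r(Z)=r(V)+|K|$, and $K$ is independent after contracting $V$. A row $y$ spanned by $Z$ therefore has a unique minimal subset of $K$ that spans it together with $V$. This subset is $\operatorname{supp}(y)$. In particular,

$$V\cup\operatorname{supp}(y)\text{ spans }y. \tag{1}$$

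Put $h_z=\max_i p_{iz}$ and $Q(Z)=\sum_{z\in K}\max(h_z-3/4,\,0)$.

**Lemma 3.** *For every $t\in(0,1]$,*

$$\mathbb E\,Q(Z)\ge\tfrac14\,t\varphi'(t)-2\omega(t)+t\omega'(t).$$

*Proof.* For any set function $g$, differentiation gives the Margulis–Russo identity

$$t\,\frac{d}{dt}\mathbb E\,g(X(t))=\mathbb E\sum_{i\in X(t)}\big(g(X(t))-g(X(t)-i)\big).$$

Apply it to the rank, and to the number of unspanned rows $y_o$. This yields

$$m:=\mathbb E|K|=t\varphi',\qquad A:=\mathbb E\sum_{o:\ Z\text{ spans }y_o}|\operatorname{supp}(y_o)|=-tD'=m-t\omega'.$$

Let $A_1$ be the expected number of rows $y_o$ whose support has size one. The expected number with larger support is at most $(A-A_1)/2$. Let $K_1$ be the set of anchors that are the sole support of some $y_o$, and put $U=\mathbb E|K_1|$.

By (1), $V\cup K_1$ spans every $y_o$ whose support has size at most one. Each other $y_o$ adds at most one to the rank. Taking expectations,

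$$v\le(\varphi-m)+U+\frac{A-A_1}{2}+D .$$

Substituting $A=m-t\omega'$ gives

$$2U-A_1\ge m-2\omega+t\omega'. \tag{2}$$

Given $Z$, the rows $y_o$ are independent. Hence Lemma 2 gives

$$2U-A_1=\mathbb E\sum_{z\in K}\Big[2\Big(1-\prod_{o\in O}(1-p_{oz})\Big)-\sum_{o\in O}p_{oz}\Big]\le\mathbb E\sum_{z\in K}\max(h_z,1/2).$$

The right side is at most $\mathbb E\,Q+\frac34m$. Combining this with (2) proves the lemma. $\square$

**Lemma 4.** *The set $B$ built from $Z$ satisfies $|B|\le k$ and $M(B)\ge\frac34|B|+Q(Z)-2\xi p$.*

*Proof.* Let $i(z)$ be the candidate taken for anchor $z$, if there is one. Then $p_{i(z)z}>1/2$. Since $\sum_zp_{iz}\le1$ for every $i$, these candidates are distinct. Also $|B|\le|K|\le k$.

Draw fresh rows for $B$. Call $i(z)$ successful if its row has support $\{z\}$. In that case $Z-z$ does not span its row, but by (1) it spans all other successful rows. So no successful row is spanned by the others, and the rank of the successful rows equals their number. Thus $M(B)\ge\sum_zp_{i(z)z}$. There are at most $k$ anchors, and each loses at most $2\xi p/k$ through estimation. $\square$

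**The guarantee for one cutoff.** Put $\kappa=0.004$, so that $\alpha+\kappa>0.636$. Suppose for a contradiction that $M(S_k)<(\alpha+\kappa)v$.

Each greedy step closes at least a $1/k$ fraction of the gap to $\hat M(O)$. So the completion $Y^+$ of a recorded set $Y$ satisfies

$$v-M(Y^+)\le e^{-1+|Y|/k}\,(v-M(Y))+O(\xi)v .$$

Since $M(Y^+)\le M(S_k)+2\xi p$, every recorded set satisfies

$$W(Y):=M(Y)+(1-e\kappa)\,v\,e^{-|Y|/k}\le v+O(\xi)v. \tag{3}$$

From now on, expectations also include the draw of $t$ with density $2t$. Both $W(X(t))$ and $Q(Z)$ lie in $[0,2k]$. Such a variable is at least its mean minus $\xi p$ with probability at least $\xi p/(3k)$. With the required probability, therefore, some trial achieves this for $W$, and some trial achieves it for $Q$.

The first of these trials and (3) give $\mathbb E\,W\le v+O(\xi)v$. For fixed $t$, Jensen's inequality gives $\mathbb E\,e^{-|X(t)|/k}\ge e^{-t}$. Since $\int_0^12te^{-t}dt=2-4/e$, we obtain

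$$\int_0^12t\,\varphi(t)\,dt\le v\big(1-(1-e\kappa)(2-4/e)\big)+O(\xi)v. \tag{4}$$

Now integrate Lemma 3 against $2t$. Integration by parts gives

$$\mathbb E\,Q\ge\frac{\varphi(1)}2-\frac12\int_0^12t\varphi\,dt+2\omega(1)-\int_0^18t\,\omega\,dt .$$

We have $\omega\ge0$ and $t\le e^{t-1}$. By Lemma 1, the last integral is thus at most $8(\varphi(1)-\alpha v)+O(\xi)v$. Drop $2\omega(1)$ and insert (4). The resulting bound decreases in $\varphi(1)=M(X)$, which is at most $(\alpha+\kappa+O(\xi))v$. Hence

$$\frac{\mathbb E\,Q}{v}\ge1-\frac5{2e}-\Big(e+\frac{11}2\Big)\kappa-O(\xi)\ge0.047-O(\xi).$$

Take the set $B$ from the second trial, and put $x=|B|/k\le|B|/v$. Lemma 4 and (3) imply

$$0.047-O(\xi)\le\frac{M(B)}v-\frac34x\le1-(1-e\kappa)e^{-x}-\frac34x+O(\xi).$$

However,

$$\max_x\Big(1-(1-e\kappa)e^{-x}-\frac34x\Big)=\frac14-\frac34\ln\frac{4(1-e\kappa)}3<0.043 .$$

This is a contradiction for small $\xi$. Therefore $M(S_k)\ge(\alpha+0.004)M(X_k^*)$.

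**From shortlists to one ranking.** The remaining step does not use independence.

**Lemma 5.** *Let $\gamma=0.003$. There is an absolute constant $\varepsilon_0>0$ with the following property. Let $f$ be monotone submodular with $f(\emptyset)=0$, and let $f_j^*$ be its maximum over sets of size $j$. Suppose $|S_j|=j$ and $f(S_j)\ge(\alpha+\gamma)f_j^*$ for all $j$. Then Algorithm 2 stops after at most $c$ repairs, with $f(X_j)\ge(\alpha+\varepsilon_0)f_j^*$ for all $j$.*

*Proof.* Choose a constant $\theta>0$ sufficiently small compared with $\gamma$, and put $\varepsilon_0=\gamma\theta^2/20$. All implied constants below are absolute.

The numbers $u_j$ never increase, and $u_j\ge f_j^*$ by submodularity and the hypothesis. So it suffices to make every position safe. If position $t+1$ is filled greedily from all remaining candidates, the definition of $u_j$ gives

$$u_j-f(X_{t+1})\le(1-1/j)\,(u_j-f(X_t)). \tag{5}$$

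We maintain an index $b$ such that *the ranking is greedy after position $b$, and all positions up to $b/\theta^2$ are safe*. Initially $b=1$ works, by (5) and the bound $(1-1/j)^j\le e^{-1}(1-1/(4j))$.

Let $k>b/\theta^2$ be the first unsafe position. We show that the repair establishes the invariant with $b=k$, which also proves termination. Scale $f$ so that $u_k=1$ just before the repair. Then $f(S_k)\ge\alpha+\gamma$.

*The old ranking bounds every $u_j$.* For $b\le t\le k$, let $d_t=1-f(X_t)$ and $g_t=\Delta(X_t)/d_t$. We have $d_b\le1$ and $d_k>1/e-\varepsilon_0$. For $t<k$, we also have $d_{t+1}=(1-g_t)d_t$ with $g_t\ge1/k$. It follows that

$$d_ke^{(k-t)/k}\le d_t\le e^{-(t-b)/k}\qquad\text{and}\qquad\sum_{t=b}^{k-1}g_t\le\ln\frac{d_b}{d_k}.$$

Consequently,

$$d_t=e^{-t/k}\pm O(\theta^2),\qquad\sum_{t=b}^{k-1}(g_t-1/k)=O(\theta^2).$$

Any $\lceil\theta k\rceil$ consecutive indices in $[b,k)$ thus include one with $kg_t\le1+O(\theta)$. In the definition of $u_j$, use such a prefix from the first window and another from the last. With $x=j/k$, we get

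$$u_j\le x+O(\theta)\quad(x\le1),\qquad u_j\le(\alpha+x/e)(1+O(\theta))\quad(x\ge1). \tag{6}$$

These bounds remain valid after the repair.

*Positions up to $k$.* Put $\lambda=\gamma/2$ and $q=\lceil\lambda k\rceil\ge b$. Positions before $q$ stay safe. The retained prefix has value $f(X_q)=\mu\pm O(\theta^2)$, where $\mu=1-e^{-\lambda}$.

In greedy order, the at most $k$ members of $S_k\setminus X_q$ have nonincreasing gains. These gains total at least $\alpha+\gamma-f(X_q)$. For $q\le j\le k$, the new prefix therefore satisfies

$$f(X_j)\ge L(x)-O(\theta^2),\qquad L(x)=\mu+(x-\lambda)(\alpha+\gamma-\mu).$$

We have $L(\lambda)=\mu\ge\alpha\lambda+\gamma/6$ and $L(1)\ge\alpha+\gamma/2$. By linearity, $L(x)\ge\alpha x+\gamma/6$ on $[\lambda,1]$. By (6), these positions are safe for small $\theta$. Moreover, $f(X_k)\ge\alpha+\gamma/3$.

*Positions $k\le j\le k/\theta^2$.* We may assume $u_j>f(X_k)$, since otherwise $j$ is safe. Put $y=k/j$ and

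$$w=\frac{\alpha}{\alpha+x/e}=\frac{(e-1)y}{1+(e-1)y}\ge\alpha y\ge\alpha\theta^2 .$$

By (6), $f(X_k)/u_j\ge(1+\gamma/4)w$ for small $\theta$. Convexity gives $e^y\le1+(e-1)y$, that is, $(1-w)e^y\le1$. Applying (5) from position $k$ to position $j$,

$$1-\frac{f(X_j)}{u_j}\le\big(1-(1+\gamma/4)w\big)e^{y-1}\le\frac1e\Big(1-\frac{\gamma\alpha\theta^2}4\Big)\le\frac1e-\varepsilon_0 .$$

So these positions are safe as well. $\square$

We can now finish the proof of Theorem 1. Run Algorithm 1 for every $k$, with total failure probability at most $\delta$. For small $\xi$, the factor $\alpha+0.004$ for $M$ implies the factor $\alpha+0.003$ for $\hat M$. Lemma 5 then gives

$$M(X_k)\ge(\alpha+\varepsilon_0)M(X_k^*)-2\xi p\qquad\text{for all }k .$$

Taking $\xi\le\varepsilon_0/4$ proves the theorem with $\varepsilon=\varepsilon_0/2$. $\square$

### A.2 Proof of Theorem 2

**Label cover.** We use the following consequence of the PCP theorem and parallel repetition ([15]; see [4, Section 2]). There is a constant $\rho<1$ such that, for every $\ell$, a 3SAT formula of size $n$ can be mapped in time $n^{O(\ell)}$ to a bipartite graph with these properties.

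- The graph has $n^{\Theta(\ell)}$ vertices.
- Left vertices have degree $3^\ell$ and $7^\ell$ possible labels. Right vertices have degree $5^\ell$ and $2^\ell$ possible labels.
- Each edge $uw$ carries a map $\pi_{uw}$ from left labels to right labels. The edge is satisfied if this map sends the label of $u$ to the label of $w$.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\rho^\ell$ fraction.

Replace each left vertex by $3^\ell$ clones, each right vertex by $5^\ell$ clones, and each edge by all edges between the corresponding clones. Choosing a random clone of each vertex shows that the optimal fraction is unchanged. Both sides now have $N=n^{\Theta(\ell)}$ vertices, all of degree $d=15^\ell$. Set

$$\tau=8\cdot30^\ell,\qquad q=\frac1{8d\tau7^\ell},\qquad\eta=N^{-8}.$$

Take $\ell=\lceil C\log\log n\rceil$ and $G=\lfloor c_1\log n\rfloor$, with $C$ a large constant and $c_1>0$ a small one. Since $q/(2d)=2^{-O(\ell)}$, for large $n$ we have

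$$8G^2\rho^\ell<1,\qquad\Big(\frac q{2d}\Big)^{4G}\ge\frac1N,\qquad2\tau\le N,\qquad G\le7^\ell. \tag{7}$$

Partition the edges into $d$ perfect matchings. Cut each matching into $\lceil N/\tau\rceil$ pieces of at most $\tau$ edges, which we call *banks*. There are at most $2dN/\tau$ banks.

**Slots.** One *block* of the ranking instance has the following slots.

- Each vertex $v$ has a slot $a_v$.
- Each bank $F$ has a slot $g_F$.
- Each bank $F$ and right label $y$ have two slots $b^{\mathrm L}_{F,y}$ and $b^{\mathrm R}_{F,y}$.

The last two kinds are the *slots of bank $F$*. A block has between $2N$ and $3N$ slots. Write $a(F)$ for the set of slots $a_v$ with $v$ an endpoint of an edge in $F$.

**Candidates.** All random choices below are independent. A block has four kinds of *base* candidates.

- The *holder* of $v$ has row $\{a_v\}$, except that with probability $\eta^2$ its row is empty. We then call $v$ *exposed*.
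- One *spare* is relevant to all slots $a_v$.
- Each pair $(F,y)$ has a *blocker* and a *floater*. The blocker has row $\{g_F,b^{\mathrm L}_{F,y}\}$ or $\{g_F,b^{\mathrm R}_{F,y}\}$, each with probability $1/2$. The $b$-slot in its row is *blocked*. The floater has row $\{b^{\mathrm L}_{F,y},b^{\mathrm R}_{F,y}\}\cup a(F)$.
- The *gate* of $F$ has row $\{g_F\}\cup a(F)$. With probability $\eta$, it instead *closes* on a uniformly random edge $uw\in F$ and omits $a_u$ and $a_w$ from this row.

In addition, there is a *label candidate* $(v,x)$ for each vertex $v$ and each label $x$ of $v$. With probability $1-q$, its row is $\{a_v\}$. With probability $q$, it *strays* to a uniformly random edge $uw$ at $v$. Let $F$ be the bank of that edge. Its row is then $\{b^{\mathrm L}_{F,\pi_{uw}(x)}\}$ if $v$ is a left vertex, and $\{b^{\mathrm R}_{F,x}\}$ if $v$ is a right vertex.

The full instance consists of $m=4N^2\eta^{-5}$ disjoint, independent blocks. Its size is $n^{O(\log\log n)}$. Also $s=N^{\Theta(1)}$, so $G=\Theta(\log s/\log\log s)$.

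**Lemma 6.** *If the formula is satisfiable, some ranking has $\mathbb E[k_{\min}]\le6mN$.*

*Proof.* Fix a labeling $(x_v)$ that satisfies every edge. Rank first the base candidates and the candidates $(v,x_v)$ of all blocks. There are at most $m(5N+1)$ of them.

In a block, match each holder with a nonempty row to its slot, and each gate to $g_F$. Match each blocker to its blocked slot, and each floater to the other slot of its pair. Only the slots of exposed vertices remain empty. The spare can fill one of them.

Suppose that exactly two vertices $u,w$ are exposed and at most one gate is closed. It suffices to fill one of $a_u,a_w$ without the spare. Consider the row of $(u,x_u)$.

- If the row is $\{a_u\}$, we are done.
- If it is an unblocked slot, the candidate takes that slot and the floater moves to $a_u$.
- If it is a blocked slot of bank $F$, the candidate takes that slot, the blocker moves to $g_F$, and the gate moves to $a_u$. This fails only if the gate is closed on the edge of $F$ at $u$.

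The same cases apply to $w$. If both attempts fail, then $uw$ is the edge of the unique closed gate, and both candidates strayed to it and landed on blocked slots. But the labeling satisfies $uw$, so these slots are $b^{\mathrm L}_{F,y}$ and $b^{\mathrm R}_{F,y}$ for the same $y$. Only one of them is blocked, which is a contradiction.

A block can therefore fail only with at least three exposed vertices, or with two exposed vertices and at least two closed gates. This has probability $O(N^4\eta^6)$. So some block fails with probability $O(mN^4\eta^6)=O(N^{-2})$. Since $k_{\min}\le c\le mN^2$, failures contribute $O(m)$ to the expectation. $\square$

**Lemma 7.** *Suppose the formula is unsatisfiable. Any set containing at most $GN$ label candidates of a block fails to fill that block with probability at least $\eta^5/N^2$.*

*Proof.* Adding candidates only helps, so assume the set contains all base candidates. Let $L_v$ be the set of labels chosen at $v$.

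Fewer than $N/2$ vertices have $|L_v|>2G$, and they touch fewer than half of the edges. Suppose every other edge $uw$ had $\pi_{uw}(L_u)\cap L_w\ne\emptyset$. Then uniformly random labels from the lists would satisfy at least a $1/(8G^2)$ fraction of the edges in expectation, contradicting (7). Hence some edge $uw$, in some bank $F$, has

$$|L_u|,|L_w|\le2G\qquad\text{and}\qquad\pi_{uw}(L_u)\cap L_w=\emptyset .$$

Consider the following events, which concern disjoint sets of candidates.

1. Both $u$ and $w$ are exposed, and the gate of $F$ closes on $uw$.
2. Every chosen label candidate at $u$ or $w$ strays to $uw$.
3. The slot $b^{\mathrm L}_{F,y}$ is blocked for all $y\in\pi_{uw}(L_u)$, and $b^{\mathrm R}_{F,y}$ is blocked for all $y\in L_w$.
4. No label candidate strays at any other vertex that shares a bank with $u$ or $w$.

The requirements of event 3 are compatible because the two label sets are disjoint. Event 4 concerns at most $4d\tau7^\ell=1/(2q)$ candidates, so it has probability at least $1/2$. By (7), all four events hold with probability at least

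$$\frac{\eta^5}{\tau}\Big(\frac q{2d}\Big)^{4G}\cdot\frac12\ge\frac{\eta^5}{N^2}.$$

Assume that they hold. Let $T$ consist of $a_u$, $a_w$, the unblocked $b$-slots of $F$, and all slots of the other banks that touch $u$ or $w$. The only chosen candidates relevant to $T$ are:

- the spare;
- the floaters of $F$, one for each unblocked $b$-slot of $F$;
- the gates, blockers and floaters of those other banks, one for each of their slots.

Indeed, the gate and the blockers of $F$ miss $T$. The label candidates at $u$ and $w$ sit on blocked slots of $F$. All other label candidates miss $T$, by event 4 or because they cannot reach these banks. Thus only $|T|-1$ candidates are relevant to $T$, and the block cannot be filled. $\square$

We now complete the proof of Theorem 2. Let the formula be unsatisfiable, and consider the first $mNG/2\le c$ positions of any ranking. At least $m/2$ blocks have at most $GN$ label candidates in this prefix. By Lemma 7 and independence between blocks, the prefix fills all slots with probability at most

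$$(1-\eta^5/N^2)^{m/2}\le e^{-2}.$$

So every ranking has $\mathbb E[k_{\min}]\ge(1-e^{-2})\,mNG/2$.

Compared with Lemma 6, this is a gap of $\Omega(G)=\Omega(\log s/\log\log s)$. Since $1\le k_{\min}\le c$, polynomially many simulations estimate the expectation for a given ranking within a constant factor. For small $c_0$, an algorithm with ratio $c_0\log s/\log\log s$ would therefore decide 3SAT in randomized time $n^{O(\log\log n)}$. $\square$
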